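# A Dichotomy for DNF Formulae with Restricted Terms and Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kushilevitz and Roth learned several subclasses of DNF by listing a few monomials that "explain" the positive examples, and showed that several others are as hard as general DNF. We prove that, on the quasi-polynomial scale, there is no third case. Fix any family of allowed terms and any set of allowed examples. Either every distribution has a quasi-polynomial list of monomials that explains every allowed term up to a small error, or the subclass contains all DNF formulae on super-polylogarithmically many variables, under a fixed (possibly inefficient) encoding of the examples.

It follows that such lists exist whenever the subclass is learnable with polynomially many statistical queries, or has linear threshold representations of quasi-polynomial dimension. Assuming local pseudorandom generators of subexponential stretch and security, they exist whenever it is PAC-learnable in polynomial time. The lists cannot always be made polynomial. They can be found from unlabeled data by exhaustive search, and in quasi-polynomial time if the error is averaged over a distribution of terms that can be sampled. We also obtain an approximate-rank analogue of the Lovász–Saks theorem for product distributions.

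**Keywords:** Computational Learning, DNF, Explainability, Visual Concepts, Communication Complexity

## 1. Introduction

Since Valiant (1984) asked whether DNF formulae are learnable, much effort has gone into finding subclasses that are. Polynomial-size DNF can be learned in time $2^{\tilde O(n^{1/3})}$ (Klivans & Servedio, 2004), and there is evidence that polynomial time is impossible (Daniely & Shalev-Shwartz, 2016; Daniely & Vardi, 2021). Subclasses have mostly been treated one at a time.

Kushilevitz and Roth (1996) gave a general sufficient condition. A family of terms is *polynomially explainable* if a positive example yields a short list of monomials that includes a term of the target. Negative examples then remove the false candidates. They used this to learn visual concepts, such as unions of rectangular patterns in a digital picture. For other shapes, such as simple polygons, they gave reductions from general DNF. We ask whether these two kinds of argument account for every case.

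We consider all subclasses obtained by restricting the terms and the examples in an arbitrary way, with no bound on the number of terms. Restricting the examples is natural, since few arrays of pixels are pictures of anything. It also brings in conjunctions of derived features, such as threshold tests, because each feature can be made a variable. For unrestricted examples the question has a short answer by Sauer's lemma. That argument fails for restricted examples, as we show in Section 3.3.

We let the list of explanations depend on the distribution of the examples, though not on the labels. This follows the two-stage scheme of Valiant (1985), which first collects monomials and then learns a disjunction of them. Our main theorem says that exactly one of the following holds.

- The class is *quasi-polynomially explainable*. For every distribution, a single list of $2^{\mathrm{polylog}(n/\epsilon)}$ monomials explains every allowed term, except on an $\epsilon$ fraction of the examples.
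- The class is *universal*. For every $\delta>0$ and infinitely many $k$, it simulates all DNF formulae on $k$ variables, using at most $2^{k^\delta}$ variables and at most $2^{k^\delta}$ terms for each simulated term.

Thus a class of this form that can be learned by other methods also has explanations. We prove this unconditionally for polynomial statistical query algorithms and for linear threshold methods. We prove it for all polynomial-time algorithms under a cryptographic assumption. These are statements about the existence of lists and simulations. Section 4 says how efficiently we can find the lists.

The closest earlier result is the disambiguation theorem of Alon, Hanneke, Holzman and Moran (2021); see also Bousquet, Lagoutte and Thomassé (2014). It says that a class of partial concepts of VC dimension $d$ on $n$ points extends to $n^{O(d\log n)}$ total concepts. In our setting it gives either a short list or a simulation of $k$-variable DNF with $2^k$ terms per term. Such a simulation says nothing about hardness, since even the trivially learnable class of full-length terms has one. Our main task is to reduce $2^k$ to a polynomial in $k$ and $1/\epsilon$.

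The proof uses multiplicative weights (Freund & Schapire, 1997) in a two-party exchange of samples, an idea familiar from distributed learning (see Kane et al., 2019). For arbitrary terms and examples, the corresponding rectangle bounds are exponential in $\sqrt n$ (Babai, Frankl, & Simon, 1986; Hunter et al., 2026).

Section 2 fixes notation and Section 3 proves the dichotomy. Section 4 shows how to learn from explanations, and Section 5 derives explanations from learnability. Section 6 treats visual concepts and communication complexity. Section 7 shows that a superpolynomial loss is unavoidable.

## 2. Preliminaries

Throughout, $n\ge2$, $0<\epsilon<1$, and $\log$ is to base 2. A *monomial* is a set of literals on $n$ variables with no complementary pair, so there are $3^n$ monomials. For $x\in\{0,1\}^n$, let $Z(x)$ be the set of the $n$ literals that are false on $x$. We write $x\models T$ if $T\cap Z(x)=\emptyset$.

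A *restriction* is a pair $(\mathcal M,X)$, where $\mathcal M$ is a set of monomials, called *terms*, and $X\subseteq\{0,1\}^n$ is nonempty. A *target of size $s$* is a disjunction of at most $s$ terms, viewed as a function on $X$. A *class* is a sequence of restrictions, one for each $n$. "Polynomial" always means polynomial in both $n$ and $s$.

A *PAC learner* receives labeled examples from an unknown distribution $D$ on $X$. With probability $1-\delta$ it must output a hypothesis with error at most $\epsilon$. Its time bound also applies to evaluating the hypothesis. A *statistical query* with tolerance $\tau$ specifies a $[0,1]$-valued function of a labeled example and receives its expectation to within $\tau$. Statistical queries can be simulated under classification noise of any rate $\eta<1/2$, with overhead polynomial in $1/\tau$ and $1/(1-2\eta)$ (Kearns, 1998).

A family $\mathcal S$ of subsets of $[h]$ *shatters* $I$ if every subset of $I$ equals $S\cap I$ for some $S\in\mathcal S$. If no $k$-set is shattered, then $|\mathcal S|\le\sum_{i<k}\binom hi$ (Sauer, 1972). Since the binary entropy of $0.1$ is below $0.47$,

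$$\sum_{i\le k}\binom{10k}{i}\le 2^{4.7k}.\tag{1}$$

We write $\Delta$ for total variation distance. Given one sample from either $P$ or $P'$, chosen by a fair coin, the best guess of the coin errs with probability $(1-\Delta(P,P'))/2$.

## 3. The Dichotomy

**Definition.** A list $\mathcal L$ of monomials *explains* a pair $(T,x)$ if some $W\in\mathcal L$ has $T\subseteq W$ and $x\models W$. Thus $W$ implies $T$ and covers $x$. For a distribution $D$ on $X$, put

$$u(T)=\Pr_{x\sim D}[\,x\models T\text{ and }\mathcal L\text{ does not explain }(T,x)\,].$$

The *explanation number* $q(\epsilon)$ is the least positive integer $q$ such that every $D$ has a list of at most $q$ monomials with $u(T)\le\epsilon$ for all $T\in\mathcal M$.

This relaxes the notion of Kushilevitz and Roth. Their definition, applied to one-term targets, implies that each example satisfies at most $q_0=\mathrm{poly}(n)$ terms. Listing the terms of probability greater than $\epsilon$ then gives $q(\epsilon)\le q_0/\epsilon$.

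**Definition.** A *$(k,t)$-embedding* consists of examples $x_b\in X$ and targets $F_a$ of size $t$, indexed by $a,b\subseteq[k]$, such that

$$F_a(x_b)=1\iff a\subseteq b .$$

Given an embedding, every monotone $s$-term DNF on $k$ variables has the form $b\mapsto f(x_b)$ for a target $f$ of size $st$. The same holds for arbitrary DNF on $\lfloor k/2\rfloor$ variables, by giving each literal its own variable. The $x_b$ are distinct, so $k\le n$.

**THEOREM 1** *Let $1\le r\le k$ be integers. If $(\mathcal M,X)$ has no $(k,t)$-embedding with $t\le 100k^3\,2^{10k/r}/\epsilon$, then*

$$q(\epsilon)\le n^{O(kr^3\log n)}\log(2/\epsilon).$$

The idea is as follows. Draw a term together with an example that satisfies it. Sample some literals of the term and some literals that are false on the example. If an observer cannot tell the two kinds of sample apart, the sampled literals can play either role, and we obtain an embedding. If the observer can, we boost this advantage into a weighting of the literals that separates the two sets completely. A threshold on the weights is then an explanation.

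### 3.1. Finding an Embedding

Let $\nu$ be a distribution on pairs $(T,x)\in\mathcal M\times X$ with $T\ne\emptyset$ and $x\models T$. Call $\nu$ *$K$-dense* if $\nu(T,x)\le K\mu(T)D(x)$ everywhere, for some distribution $\mu$ on nonempty terms and some distribution $D$ on $X$.

**LEMMA 1** *Let $\nu$ be $K$-dense, let $1\le r\le k$, and put $m=10kr$. For each nonempty term $T$, let $\sigma_T$ be a distribution on $T$. For each $x\in X$, let $\tau_x$ be a distribution on $Z(x)$. Draw $(T,x)\sim\nu$, and let $Y$ consist of $m$ samples from $\sigma_T$ and $m$ samples from $\tau_x$, all independent given $(T,x)$. If there is no $(k,t)$-embedding with $t\le50k^3\,2^{10k/r}K$, then*

$$\mathbb E\,\Delta\big(\mathbb E[\sigma_T\mid Y],\ \mathbb E[\tau_x\mid Y]\big)\ge\frac1{4r}.$$

**Proof:** Put $h=10k$, $\rho=2^{-10k/r}$ and $\theta=\rho/(20(k+1)K)$.

*Good tuples.* For a tuple $v$ of $\ell$ literals, $0\le\ell\le k$, let

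$$\sigma_T(v)=\prod_i\sigma_T(v_i),\qquad z(v)=\sum_T\mu(T)\sigma_T(v).$$

When $z(v)>0$, define the distribution $\mu_v(T)=\mu(T)\sigma_T(v)/z(v)$. Every term in its support contains all entries of $v$. Call $v$ *good for $x$* if $z(v)>0$ and $\mu_v\{T:x\models T\}\ge\theta$.

Let $p_\ell(T,x)$ be the probability that $\ell$ independent samples from $\sigma_T$ form a tuple that is not good for $x$. The values $z(v)$ over tuples of length $\ell$ sum to 1. By density,

$$\mathbb E_\nu\,p_\ell\le K\sum_xD(x)\sum_{v\text{ not good for }x}\ \sum_{T:\,x\models T}\mu(T)\sigma_T(v)\le K\theta .$$

By Markov's inequality, with probability at least $19/20$ we have $p_\ell(T,x)\le\rho$ for all $0\le\ell\le k$.

*A random array.* Draw $(T,x)\sim\nu$ and an independent uniform set $c\subseteq[h]$. Fill an $h\times r$ array $J$ with independent samples, using $\sigma_T$ in the rows of $c$ and $\tau_x$ in the other rows. For $a\subseteq[h]$, let $J_{a,l}$ be the tuple in column $l$ and the rows of $a$.

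Given $J$, call $y\in X$ a *witness* for $c'\subseteq[h]$ if

1. every entry in a row outside $c'$ is false on $y$, and
2. for every $a\subseteq c'$ with $|a|\le k$, some $J_{a,l}$ is good for $y$.

Let $\mathcal S_J$ be the family of sets that have a witness. It depends on the experiment only through $J$.

The example $x$ always satisfies condition 1 for $c$. Fix $(T,x,c)$ with all $p_\ell(T,x)\le\rho$. The columns are independent, so condition 2 fails for a given $a$ with probability at most $\rho^r=2^{-10k}$. By (1), it fails for some $a$ with probability at most $2^{-5.3k}<1/20$. Hence

$$\Pr[c\in\mathcal S_J]\ge0.9.\tag{2}$$

*No $\mathcal S_J$ shatters a $k$-set.* Suppose that $\mathcal S_J$ shatters $I$, with $|I|=k$. For $b\subseteq I$, let $x_b$ be a witness for a set $c'$ with $c'\cap I=b$. For $a\subseteq I$, draw $\lceil k/\theta\rceil$ independent terms from each of the distributions $\mu_{J_{a,l}}$, $l\le r$, that is defined. Let $F_a$ be their disjunction.

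If $a\not\subseteq b$, choose $i\in a\setminus b$. Every term of $F_a$ contains an entry of row $i$, so $F_a(x_b)=0$ by condition 1. If $a\subseteq b$, condition 2 gives $\Pr[F_a(x_b)=0]\le e^{-k}$. Since $2^ke^{-k}<1$, some choice of $F_a$ is correct for all $b$. Its size is at most $r\lceil k/\theta\rceil\le41k^3K/\rho$. We have built an embedding that the hypothesis excludes.

*One row can be recognized.* By Sauer's lemma and (1), $|\mathcal S_J|\le2^{0.47h}$ for every $J$. With (2), this bounds the conditional entropy:

$$H(c\mid J)\le1+0.47h+0.1h\le0.67h .$$

View $c$ as a vector of bits, and let $c_{-i}$ denote all the bits other than $c_i$. By the chain rule, some $i$ has $H(c_i\mid J,c_{-i})\le0.67$. The binary entropy of $p$ is at least $2\min(p,1-p)$. So $c_i$ can be guessed from $(J,c_{-i})$ with error at most $0.335$.

For $0\le l\le r$, let $P_l$ be the law of $(J,c_{-i})$ when the first $l$ entries of row $i$ come from $\sigma_T$ and the rest of that row comes from $\tau_x$. We have shown that $\Delta(P_0,P_r)\ge0.33$. Hence $\Delta(P_{l-1},P_l)\ge1/(4r)$ for some $l$.

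Let $V$ consist of $c_{-i}$ and all entries of $J$ except the one at $(i,l)$. The law of $(T,x,V)$ is the same in these two experiments. Therefore

$$\Delta(P_{l-1},P_l)=\mathbb E\,\Delta\big(\mathbb E[\sigma_T\mid V],\ \mathbb E[\tau_x\mid V]\big).$$

Finally, $V$ uses at most $m$ samples of each kind, so it can be generated from $Y$ and independent coins. By the convexity of $\Delta$, replacing $V$ by $Y$ cannot decrease the right side. ■

### 3.2. Finding Explanations

**LEMMA 2** *Assume the hypothesis of Theorem 1, and let $\nu$ be $(1/\epsilon)$-dense. Then some list of $n^{O(kr^3\log n)}$ monomials explains a set of pairs of $\nu$-probability at least $1/(32r)$. If $\nu$ is given as a table of rationals, the list can be computed in time polynomial in this bound and the size of the table.*

**Proof:** Put $\gamma=1/(16r)$, $m=10kr$ and $R=\lceil4\gamma^{-2}\ln n\rceil$. Draw $(T,x)\sim\nu$ once, and give every literal $j$ the weight $w(j)=1$. Repeat the following $R$ times.

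- *Sampling:* Let $\sigma_T$ be proportional to $w$ on $T$, and let $\tau_x$ be proportional to $1/w$ on $Z(x)$. Append $m$ independent samples from each to the *history*.
- *Updating:* Let $\alpha$ and $\beta$ be the conditional expectations of $\sigma_T$ and $\tau_x$ given the whole history. Let $G=\{j:\alpha(j)>\beta(j)\}$. Divide the weights in $G$ by $1+\gamma$.

On histories of probability zero, take $G=\emptyset$. The weights are a function of the history alone.

We first check that conditioning on the history usually preserves density. Fix a number of completed rounds. For any pair $(T,x)$ with $T\neq\emptyset$, the probability of a history $\pi$ factors as $A_\pi(T)B_\pi(x)$, and these products sum to 1 over $\pi$. Let $\mu,D$ witness the density of $\nu$, and put $\lambda(\pi)=\mathbb E_\mu A_\pi\cdot\mathbb E_DB_\pi$. Then $\sum_\pi\lambda(\pi)=1$. When $\Pr[\pi]>0$,

$$\nu(T,x\mid\pi)\le\frac{\mu(T)A_\pi(T)\cdot D(x)B_\pi(x)}{\epsilon\Pr[\pi]}.$$

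So $\nu(\cdot\mid\pi)$ is $K_\pi$-dense with $K_\pi=\lambda(\pi)/(\epsilon\Pr[\pi])$, and $\mathbb E K_\pi\le1/\epsilon$. With probability at least $1/2$ we have $K_\pi\le2/\epsilon$, and then Lemma 1 applies to the next round. Hence in every round

$$\mathbb E[\sigma_T(G)-\tau_x(G)]=\mathbb E\,\Delta(\alpha,\beta)\ge\frac1{8r}=2\gamma .\tag{3}$$

Consider the potential

$$\Phi=\ln\sum_{j\in T}w(j)+\ln\sum_{j\in Z(x)}\frac1{w(j)} .$$

Initially $\Phi\le2\ln n$. An update changes it by

$$\ln\Big(1-\frac{\gamma}{1+\gamma}\sigma_T(G)\Big)+\ln\big(1+\gamma\tau_x(G)\big)\le-\gamma\big(\sigma_T(G)-\tau_x(G)\big)+\gamma^2 .$$

By (3), at the end $\mathbb E\Phi\le2\ln n-R\gamma^2\le-R\gamma^2/2$. All weights lie in $[e^{-R\gamma},1]$, so $\Phi\ge-R\gamma$ always. It follows that $\Pr[\Phi<0]\ge\gamma/2=1/(32r)$.

If $\Phi<0$, then $w(i)<w(j)$ for all $i\in T$ and $j\in Z(x)$. The set

$$W=\{j:\ w(j)\le\max_{i\in T}w(i)\}$$

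then contains $T$ and avoids $Z(x)$. So it is a monomial that explains $(T,x)$.

For every complete history, list those sublevel sets of the final weights that are monomials. There are at most $(2n)^{2mR+1}=n^{O(kr^3\log n)}$ of them. To compute them, enumerate the histories and evaluate the conditional expectations exactly. ■

**Proof of Theorem 1:** Fix $D$. Start with the list containing only the empty monomial, which takes care of the empty term. Let $\mathcal M'$ be the set of terms with $u(T)>\epsilon$, and let $S=\sum_{T\in\mathcal M'}u(T)$.

While $\mathcal M'$ is nonempty, put $\nu(T,x)=D(x)/S$ on the unexplained pairs with $T\in\mathcal M'$ and $x\models T$. Since $S>\epsilon|\mathcal M'|$, this distribution is $(1/\epsilon)$-dense, with $\mu$ uniform on $\mathcal M'$. Add the list from Lemma 2, and recompute $\mathcal M'$ and $S$.

Each step multiplies $S$ by at most $1-1/(32r)$. Initially $S\le3^n$, and $S>\epsilon$ as long as $\mathcal M'$ is nonempty. So there are at most $1+32r\ln(3^n/\epsilon)$ steps. ■

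We will often use the case $r=k$. Let $t_0=\lceil10^6n^3/\epsilon\rceil$, and let $\kappa$ be the least positive integer for which there is no $(\kappa,t_0)$-embedding. Since $\kappa\le n+1$, Theorem 1 gives

$$q(\epsilon)\le n^{O(\kappa^4\log n)}\log(2/\epsilon).\tag{4}$$

### 3.3. The Two Cases

An embedding rules out short lists. The argument adapts the disjointness bound of Babai, Frankl and Simon (1986).

**THEOREM 2** *If there is a $(k,t)$-embedding with $k\ge4$, then $q(1/(8t))\ge e^{\sqrt k/2}/8$.*

**Proof:** Let $\ell=\lfloor\sqrt k\rfloor$. Choose $b$ by omitting each element of $[k]$ independently with probability $1/\ell$, and let $D$ be the law of $x_b$. Take a list of size at most $q=q(1/(8t))$ for $D$.

If $|a|=\ell$, then $F_a$ has probability $(1-1/\ell)^\ell\ge1/4$, of which at most $1/8$ is unexplained. So some listed $W$ implies $F_a$ and has probability at least $1/(8q)$. Let $v(W)$ be the intersection of all $b$ with $x_b\models W$. Then $a\subseteq v(W)$ and $1/(8q)\le(1-1/\ell)^{|v(W)|}$. Hence $|v(W)|\le\ell\ln(8q)$.

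Suppose that $\ln(8q)<\sqrt k/2$. Then $|v(W)|\le k/2$, so each such $W$ serves at most a $2^{-\ell}$ fraction of the sets $a$. This gives $q\ge2^\ell>e^{\sqrt k/2}/8$, a contradiction. ■

Call a class *quasi-polynomially explainable* if $\log q(\epsilon)\le C\log^C(n/\epsilon)$ for some constant $C$ and all $n,\epsilon$. Call it *universal* if for every $\delta>0$ there are arbitrarily large $k$ for which one of its restrictions has a $(k,t)$-embedding with $nt\le2^{k^\delta}$.

**COROLLARY 1** *Every class is either quasi-polynomially explainable or universal, and no class is both.*

**Proof:** If the class is not universal, there is a constant $C$ such that all its embeddings satisfy $k\le C\log^C(nt)$. Then (4) shows that it is quasi-polynomially explainable. If it had both properties, Theorem 2 would give $\sqrt k/2-3\le C(k^\delta+3)^C$ for a fixed $C$, every $\delta>0$, and arbitrarily large $k$. This is false for $\delta<1/(2C)$. ■

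Complementing the targets gives the same results for CNF formulae with restricted clauses. The next three examples show why the definitions take the form they do.

**Example:** Let $X=\{0,1\}^n$. The terms satisfied by an example $x$ are determined by their sets of variables. If there are more than $(n+1)^{k-1}$ of them, these sets shatter a $k$-set $I$. Let $F_a$ be such a term whose variables meet $I$ in $a$, and let $x_b$ be $x$ with the bits in $I\setminus b$ flipped. This is a $(k,1)$-embedding. So for unrestricted examples, Sauer's lemma gives either an embedding or a short list for each single example. □

**Example:** Take the points $[N]\times[2N^2]$ and the lines with slope in $[N]$ and intercept in $[N^2]$. Use the first few primes, enough for their product to exceed $2N^2$. For each prime and each pair of residues, let one variable say whether the point has these residues. Then $n=\mathrm{polylog}\,N$, and each line is a conjunction of negated variables. Some points lie on $N$ lines, so the list of terms satisfied by one example can be exponentially long in a power of $n$.

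Nevertheless $q(\epsilon)=O(1/\epsilon^2)$. List, as full-length monomials, the points of probability above $\epsilon^2/4$. Then list the lines whose remaining points have total probability above $\epsilon$. Two lines share at most one point, so by inclusion–exclusion there are fewer than $\lceil2/\epsilon\rceil$ such lines. □

**Example:** Choose $N=\lceil2^{n^{1/3}}\rceil$ random monotone terms and $N$ random examples. Each variable enters each term, and is false in each example, independently with probability $n^{-1/2}$. Let $c=\lfloor\sqrt n\rfloor$. Given $c$ terms are all satisfied by given $c$ examples with probability at most $e^{-c^2/4}$. A single pair is satisfied with probability at least $1/4$. So for large $n$, some outcome has at least $N^2/8$ satisfied pairs and no fully satisfied $c\times c$ block.

A monomial then explains at most $cN$ pairs, so $q(1/16)\ge N/(16c)$ and the class is universal. Yet a $(k,1)$-embedding contains a fully satisfied block of side $2^{\lfloor k/2\rfloor}$, which forces $k=O(\log n)$. The dichotomy would therefore be false if each $F_a$ had to be a single term. □

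## 4. Learning from Explanations

**THEOREM 3** *Let $q=q(\epsilon/(4s))$. Targets of size $s$ can be learned with error $\epsilon$ and confidence $1-\delta$ in two stages. The first stage uses $\mathrm{poly}(n,q,s,1/\epsilon,\log(1/\delta))$ unlabeled examples and an exhaustive search. The second stage takes time polynomial in the same parameters, makes $q$ nonadaptive statistical queries with tolerance $\epsilon/(4q)$, and outputs a DNF with at most $q$ terms. In particular, it tolerates classification noise.*

**Proof:** Put $\epsilon'=\epsilon/(4s)$. There are at most $3^{n(q+1)}$ choices of a term and a list of length $q$, with repetitions allowed. By Hoeffding's inequality, $O((nq+\log(1/\delta))/\epsilon'^2)$ examples estimate all the corresponding values $u(T)$ to within $\epsilon'$, with probability $1-\delta$. The empirical distribution is supported on $X$, so some list has all its empirical values at most $\epsilon'$. Choose such a list. Its true values are at most $2\epsilon'$.

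The second stage is the elimination step of Kushilevitz and Roth. For each listed $W$, ask for the probability that an example satisfies $W$ and is negative. Keep $W$ if the answer is at most $\epsilon/(4q)$, and output the disjunction of the monomials kept. False positives have probability at most $\epsilon/2$. Every $W$ that implies a term of the target is kept, so false negatives have probability at most $2s\epsilon'=\epsilon/2$. ■

Kushilevitz and Roth single out the efficient generation of explanations as a major difficulty. When sample terms are available, for instance from earlier tasks, one algorithm does this for all restrictions. It needs no description of $\mathcal M$ or $X$.

**THEOREM 4** *Assume the hypothesis of Theorem 1, and let $Q$ be the bound given there. Let $\mu$ be any distribution on $\mathcal M$ and $D$ any distribution on $X$. Given $n,k,r,\epsilon,\delta$ and independent samples from $\mu$ and $D$, one can compute in time $\mathrm{poly}(Q,1/\epsilon,\log(1/\delta))$ a list of at most $Q$ monomials that, with probability $1-\delta$, satisfies $\mathbb E_{T\sim\mu}\,u(T)\le2\epsilon$.*

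**Proof:** Draw $N=\lceil\epsilon^{-2}\ln(3^{nQ}/\delta)\rceil$ terms and $N$ examples. They form a smaller restriction, which also has no forbidden embedding. Run the construction of Theorem 1 on it, with the empirical distribution. By Lemma 2 this takes the stated time. At most an $\epsilon$ fraction of the $N^2$ sampled pairs is left satisfied but unexplained.

For a fixed list, this fraction has mean $\mathbb E_\mu u(T)$. Changing one of the $2N$ samples changes it by at most $1/N$. By the bounded differences inequality, it falls more than $\epsilon$ below its mean with probability at most $e^{-\epsilon^2N}$. A union bound over the $3^{nQ}$ lists completes the proof. ■

Consider a quasi-polynomially explainable class and a random target whose terms each have distribution $\mu$, with arbitrary dependence among them. Theorem 4, followed by elimination, learns such a target to small expected error in quasi-polynomial time, under every $D$ fixed in advance.

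## 5. Learnable Classes

We now show that other ways of learning imply the existence of explanations.

### 5.1. Statistical Queries

**THEOREM 5** *Suppose that for some integer $c\ge1$ and all $n,s,D$, targets of size $s$ can be learned with error $1/4$ and probability $2/3$ from $(ns)^c$ statistical queries with tolerance $(ns)^{-c}$. The learner may know $D$ and use unlimited time. Then $q(\epsilon)\le(n/\epsilon)^{O(\log^2n)}$, where the constant depends only on $c$.*

**Proof:** We use the orthogonality bound of Blum et al. (1994), in the following form. Suppose that $d$ targets of size $s$, with values $\pm1$, are orthogonal under $D$. Write a query as $g_0(x)+yg_1(x)$, where $y$ is the label. By Bessel's inequality, the answer $\mathbb Eg_0$ is legal for all but $(ns)^{2c}$ of the targets. Also, any one hypothesis has error at most $1/4$ on at most four of them. Giving this answer whenever it is legal shows that $2d/3\le(ns)^{3c}+4$. Hence $d\le8(ns)^{3c}$.

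Let $A=2^{45c+1}$, let $L\ge\log(n/\epsilon)$ be an integer, and put $k=2AL$ and $r=2A$. Suppose there is an embedding as in Theorem 1. Consider the parities of $L$ out of $AL$ variables, under the uniform distribution. They become at least $A^L$ orthogonal targets of size $s=2^Lt$, where

$$ns\le800A^3L^3\,2^{11L}\,n/\epsilon\le800A^3\,2^{15L}.$$

Thus $A^L\le8(800A^3)^{3c}2^{45cL}$, that is, $2^L\le8(800A^3)^{3c}$. This is false once $L$ exceeds a constant. So Theorem 1 applies with $r=O(1)$ and $k=O(\log(n/\epsilon))$. ■

### 5.2. Linear Threshold Functions

Let $d(s)$ be the least dimension of a map $\phi:X\to\mathbb R^d$ under which every target of size $s$ is strictly separated by a hyperplane through the origin. Algorithms based on polynomial threshold functions work by bounding this quantity.

**THEOREM 6** *For every restriction, $\log q(\epsilon)$ is bounded by a fixed polynomial in $\log(n/\epsilon)$ and $\log d(nt_0)$. In particular, a class with $d(s)\le2^{\mathrm{polylog}(ns)}$ is quasi-polynomially explainable.*

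**Proof:** Razborov and Sherstov (2010) proved that the matrix with entries $\bigwedge_{i\le m}\bigvee_{j\le m^2}(y_{ij}\wedge z_{ij})$ has sign-rank $2^{\Omega(m)}$. The negation of each row is a monotone $m$-term DNF in the $m^3$ variables $\bar z_{ij}$. Taking $m=\lfloor k^{1/3}\rfloor\le n$, we see that every $(k,t_0)$-embedding has $k=O(1+\log^3d(nt_0))$. Now apply (4). ■

### 5.3. Arbitrary Algorithms

We use the following assumption. It concerns Goldreich's (2000) generator in the range of large locality studied by Applebaum and Raykov (2016).

**Assumption (local generators).** For every positive integer $c$ there is a constant $C$ such that the following holds for all large $\ell$. There is a map from $N\le\ell^C$ bits to $2^{c\ell}$ bits, in which every output applies the same predicate $P$ to some $\ell$-tuple of input bits. No circuit of size $2^{c\ell}$ distinguishes its output on a random seed from a uniform string with advantage $1/4$.

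**THEOREM 7** *Under this assumption, every class that is PAC-learnable in polynomial time is quasi-polynomially explainable.*

**Proof:** Suppose that the learner reaches error $0.1$ with confidence $0.9$ in time $(ns)^{c_0}$, for an integer $c_0$, and that the class is universal. Choose $c$ large in terms of $c_0$, and let $C$ be as in the assumption. With $\delta=1/(C+1)$, take a $(k,t)$-embedding with $k$ large and $nt\le2^{k^\delta}$. Put $\ell=\lfloor k^\delta\rfloor$. Then $\ell N\le k$, so we may regard $[\ell]\times[N]$ as a subset of $[k]$.

We use the encoding of Daniely and Vardi (2021). For an output that reads positions $e=(e_1,\dots,e_\ell)$, let $b(e)=\{(j,i):i\ne e_j\}$. For a seed $z$ and $y\in P^{-1}(1)$, let $a(y)=\{(j,i):z_i\ne y_j\}$. Then $a(y)\subseteq b(e)$ exactly when $z_{e_j}=y_j$ for all $j$. The output bit is therefore $f(x_{b(e)})$, where $f=\bigvee_yF_{a(y)}$. This target has size $s=2^\ell t$, and $ns\le2^{3\ell}$.

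Keep the first $M=2^{(3c_0+1)\ell}$ outputs, and wire their examples $x_{b(e)}$ into a circuit. Given a string of length $M$, the circuit runs the learner, within its time bound, on random positions labeled by the string. It accepts if the hypothesis is correct at one fresh random position.

On outputs of the generator it accepts with probability at least $0.81$. On uniform strings it accepts with probability at most $1/2+2^{-\ell}$. Its size is $M^{O(1)}\le2^{c\ell}$, and its coins can be fixed by averaging. This contradicts the assumption, so the class is not universal and Corollary 1 applies. ■

## 6. Applications

### 6.1. Visual Concepts

A pattern at a fixed location in a picture with $n$ pixels is a monomial, and a visual concept is a disjunction of patterns. Corollary 1 therefore applies to every collection of such patterns and every collection of admissible pictures.

It also applies to unions of many patterns under the obstruction noise of Kushilevitz and Roth, provided there are polynomially many shapes. For each shape and each number $v$, add a variable saying that the shape contains at most $v$ black pixels. An obstructed pattern is then a monomial, and $X$ consists of the correctly extended pictures.

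A condition on the pictures can make arbitrary shapes explainable.

**COROLLARY 2** *Let $1\le A\le\mathrm{polylog}\,n$. Suppose that each pattern $T$ has a number $v_T\ge1$ such that every admissible picture either contains $T$ or disagrees with it in between $v_T$ and $Av_T$ pixels. Then the class is quasi-polynomially explainable, whatever the shapes are.*

**Proof:** The number $N_T(x)$ of disagreements is an affine function of $x$. Let $g=\lceil A\ln(3s)\rceil$. The polynomial $(1-N_T(x)/(Av_T))^g$ equals 1 when $T$ is present, and lies in $[0,1/(3s)]$ otherwise. Sum these polynomials over the patterns of a target and compare the sum with $1/2$. This gives $d(s)\le(n+1)^g$, and Theorem 6 applies. ■

### 6.2. Communication Complexity

Let $f$ be a Boolean matrix whose zeros are covered by $n$ all-zero rectangles. Give each rectangle a variable. Map a row to the monotone term of the rectangles that meet it. Map a column to the example in which exactly the rectangles that meet it are false. The entry of $f$ is then 1 exactly when the example satisfies the term.

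Lovász and Saks (1993) showed that the deterministic communication complexity of $f$ is polynomial in $\log n$ and the logarithm of its rank. Under product distributions we can replace the rank by the *approximate rank* $\tilde r$, the least rank of a real matrix within $1/3$ of $f$ in every entry. Harsha, Jain and Radhakrishnan (2016) gave protocols for product distributions in terms of a different quantity, the partition bound.

**THEOREM 8** *Let $f$ be a Boolean matrix whose zeros, or whose ones, are covered by $n$ monochromatic rectangles. Under every product distribution, $f$ has a deterministic protocol with error $\epsilon$ and cost polynomial in $\log(\tilde r+2)$ and $\log(n/\epsilon)$.*

**Proof:** By complementing, assume that the zeros are covered. A univariate polynomial of degree $O(\log 2s)$, applied to each entry, reduces the approximation error to $1/(3s)$. The resulting matrix has rank at most $(\tilde r+2)^{O(\log2s)}$. Summing rows and comparing with $1/2$ gives the same bound on $d(s)$. By Theorem 6, $\log q(\epsilon)$ is polynomial in the stated parameters.

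Take a list for the distribution on columns, and delete all negative literals from it. It still explains the same pairs. We use the halving protocol of Aho, Ullman and Yannakakis (1983), with all members initially *live*.

- If Alice's term has a variable that lies in at most half of the live members, she names it. The members that contain it stay live.
- Otherwise, if Bob's example has a false variable that lies in more than half of them, he names it. The members that omit it stay live.

If no member is live, the players output 0. If neither can speak, no variable of the term is false on the example, and they correctly output 1. A member that explains the pair stays live throughout, so the error is at most $\epsilon$. The cost is $O(\log n\cdot\log(2q(\epsilon)))$. ■

A bounded-error quantum protocol with $Q$ qubits and no prior entanglement gives $\tilde r\le2^{O(Q)}$ (Buhrman & de Wolf, 2001). So for total functions, such protocols can be simulated classically under every product distribution, at a cost polynomial in $Q$, the nondeterministic communication complexity and $\log(1/\epsilon)$.

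## 7. Discussion

One may ask whether polynomial learnability implies lists of polynomial size. It does not, so Theorems 5–7 must lose more than a polynomial.

**THEOREM 9** *There is a class with $d(s)\le n+1$ that is learnable in polynomial time, also from statistical queries, and for which $q(1/n)$ is not bounded by any polynomial in $n$.*

**Proof:** A DNF is *unambiguous* if no input satisfies two of its terms. By Göös (2015), strengthened by Balodis et al. (2021), for every $C$ there are an unambiguous DNF $g$ of some width $w\ge1$ and an input $z$ with $g(z)=0$, such that no $Cw$ bits of $z$ force the value 0. Let $g$ have $m$ variables. By adding dummy variables we may take $m\ge20$, and as large as we wish.

We lift $g$ by the method of Göös et al. (2016). Rows $y$ and columns $y'$ consist of $m$ blocks of $m$ bits. Let $G(y,y')$ be the vector of blockwise inner products modulo 2, and put $f=1-g\circ G$. Fixing the blocks read by each term of $g$ partitions the zeros of $f$ into at most $2^m4^{wm}$ rectangles. Add empty rectangles to reach $n=2^{4wm}$, and form the restriction of Section 6.2.

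Each example falsifies at most one literal of each term. So each term equals an affine function on $X$, and a target is a threshold function with integer weights of total size $O(ns)$. The Perceptron algorithm learns it in polynomial time, as does its statistical query version (see Blum et al., 1998).

Now let rows and columns be uniform. Then $\Pr[G=z]\ge3^{-m}\ge2/n$, so a list with error $1/n$ explains a subset of $G^{-1}(z)$ of measure at least $1/n$. The pairs explained by one monomial form a rectangle on which $g\circ G=0$. Suppose that it meets $G^{-1}(z)$ in measure $\eta>0$, and let $(y,y')$ be uniform on the intersection.

Choose a maximal set $I$ of blocks on which some value of $(y,y')$ has probability at least $2^{-1.8m|I|}$. Then $\eta\le2^{-0.2m|I|}$. Condition on this value, and let $B$ be a nonempty set of other blocks. By maximality, every value of $(y_B,y'_B)$ has probability below $2^{-1.8m|B|}$. So every value of $y_B$, and of $y'_B$, has probability below $2^{-0.8m|B|}$.

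Draw $y$ and $y'$ independently from these two marginals. The pair is still in the rectangle, and $G$ still agrees with $z$ on $I$. The Hadamard matrix on $m|B|$ bits has spectral norm $2^{m|B|/2}$, so the parity of $G$ on $B$ has bias at most $2^{-0.3m|B|}$. These biases sum to at most $(1+2^{-0.3m})^m-1<1$. By Fourier inversion, $G$ takes every value outside $I$.

Hence the bits of $z$ in $I$ force $g=0$. This gives $|I|>Cw$ and $\eta\le n^{-C/20}$, and so $q(1/n)\ge n^{C/20-1}$. Use these restrictions for $C=1,2,\dots$ at increasing values of $n$, and the empty family of terms at all other $n$. ■

The dichotomy covers classes defined by conditions on individual terms and on examples. It does not cover conditions that relate the terms of one formula, such as being read-once. It also does not make the map $b\mapsto x_b$ efficient, which is why Theorem 7 assumes security against circuits.

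Two questions remain. Equation (4) and Theorem 2 bound $\log q$ above by the fourth power and below by the square root of the size of the largest embedding, up to logarithmic factors and a polynomial change in $\epsilon$. We do not know the best exponent in (4). We also do not know for which natural collections of patterns and pictures the search in Theorem 3 can be made efficient without sample terms.

## References

Aho, A. V., J. D. Ullman, & M. Yannakakis. (1983). On notions of information transfer in VLSI circuits. In *Proceedings of STOC*.

Alon, N., S. Hanneke, R. Holzman, & S. Moran. (2021). A theory of PAC learnability of partial concept classes. In *Proceedings of FOCS*. arXiv:2107.08444.

Applebaum, B. & P. Raykov. (2016). Fast pseudorandom functions based on expander graphs. In *Proceedings of TCC*.

Babai, L., P. Frankl, & J. Simon. (1986). Complexity classes in communication complexity theory. In *Proceedings of FOCS*.

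Balodis, K., S. Ben-David, M. Göös, S. Jain, & R. Kothari. (2021). Unambiguous DNFs and Alon–Saks–Seymour. In *Proceedings of FOCS*. arXiv:2102.08348.

Blum, A., A. Frieze, R. Kannan, & S. Vempala. (1998). A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica*, 22.

Blum, A., M. Furst, J. Jackson, M. Kearns, Y. Mansour, & S. Rudich. (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In *Proceedings of STOC*.

Bousquet, N., A. Lagoutte, & S. Thomassé. (2014). Clique versus independent set. *European Journal of Combinatorics*, 40.

Buhrman, H. & R. de Wolf. (2001). Communication complexity lower bounds by polynomials. In *Proceedings of CCC*.

Daniely, A. & S. Shalev-Shwartz. (2016). Complexity theoretic limitations on learning DNF's. In *Proceedings of COLT*.

Daniely, A. & G. Vardi. (2021). From local pseudorandom generators to hardness of learning. In *Proceedings of COLT*.

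Freund, Y. & R. E. Schapire. (1997). A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55.

Goldreich, O. (2000). Candidate one-way functions based on expander graphs. ECCC TR00-090.

Göös, M. (2015). Lower bounds for clique vs. independent set. In *Proceedings of FOCS*.

Göös, M., S. Lovett, R. Meka, T. Watson, & D. Zuckerman. (2016). Rectangles are nonnegative juntas. *SIAM Journal on Computing*, 45.

Harsha, P., R. Jain, & J. Radhakrishnan. (2016). Partition bound is quadratically tight for product distributions. In *Proceedings of ICALP*. arXiv:1512.01968.

Hunter, Z., A. Milojević, B. Sudakov, & I. Tomon. (2026). Communication complexity of disjointness under product distributions. arXiv:2603.19490.

Kane, D., R. Livni, S. Moran, & A. Yehudayoff. (2019). On communication complexity of classification problems. In *Proceedings of COLT*.

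Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45.

Klivans, A. R. & R. A. Servedio. (2004). Learning DNF in time $2^{\tilde O(n^{1/3})}$. *Journal of Computer and System Sciences*, 68.

Kushilevitz, E. & D. Roth. (1996). On learning visual concepts and DNF formulae. *Machine Learning*, 24:65–85.

Lovász, L. & M. Saks. (1993). Communication complexity and combinatorial lattice theory. *Journal of Computer and System Sciences*, 47.

Razborov, A. A. & A. A. Sherstov. (2010). The sign-rank of AC⁰. *SIAM Journal on Computing*, 39.

Sauer, N. (1972). On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13.

Valiant, L. G. (1984). A theory of the learnable. *Communications of the ACM*, 27(11):1134–1142.

Valiant, L. G. (1985). Learning disjunctions of conjunctions. In *Proceedings of IJCAI*, pages 560–566.
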